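# Locating and certifying junta approximations of quantum processes under SPAM errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence sampling simplifies the characterization of an $n$-qubit process in two steps. It locates a few qubits outside which the process is nearly idle, and it certifies the error made by ignoring the others. Its guarantees assume ideal state preparation and measurement (SPAM). We determine the cost of both steps, for arbitrary processes, when every qubit suffers SPAM errors at rate $\eta$.

For independent or few-qubit SPAM errors, finding $K\ge 320k/\epsilon$ qubits that perform within $\epsilon$ of the best $k$ qubits takes
$$\exp\Theta\big((\eta k^2/\epsilon^2K)^{1/3}\big)$$
uses of the process, up to a factor $\mathrm{poly}(k/\epsilon)\log n$. The task therefore becomes polynomial at quadratic output size, and not substantially earlier. For correlated SPAM errors the exponent is $(\eta k/\epsilon)^{1/2}$, and enlarging the output does not help. Certifying the error within a constant factor is far harder: the exponents are $(\eta n)^{1/3}$ and $(\eta n)^{1/2}$.

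Our protocols are non-adaptive, use only single-qubit gates, and calibrate the noise themselves. The lower bounds allow adaptivity, long gate sequences and a noiseless quantum memory.

## 1 Introduction

Tomography of an $n$-qubit process has exponential cost, so scalable characterization must exploit structure. A basic example is a $k$-junta, a process that acts on only $k$ qubits [2, 3]. Zhan et al. [1] developed influence sampling into an experimental protocol that finds a junta approximation and bounds its error. It uses single-qubit gates and a number of shots independent of $n$. The same primitive gives tolerant junta testers [4] and query-optimal junta testers [5].

These guarantees do not cover SPAM errors, which accumulate with system size. In the 24-qubit experiment of [1], twenty nominally idle qubits already produce an influence bound of $0.042$. At that rate the error certificate becomes trivial at a few hundred qubits.

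SPAM-robust benchmarking [6, 7] divides out the noise, but the signal on $n$ qubits decays exponentially in $\eta n$. Building on [8], O'Donnell and Sharma [9] estimate Pauli error rates to constant accuracy with $\mathrm{poly}(n)\exp O((\eta n)^{1/3})$ shots, for known depolarizing SPAM. Lower bounds for population recovery [10, 11] are their evidence that this is optimal. Polynomial algorithms exist when the error distribution has small support [12], but an approximate junta need not have this property.

We show that SPAM errors separate the two steps of influence sampling. A near-optimal set of qubits can still be located, with only logarithmic dependence on $n$, and we find the optimal trade-off between its size and the number of shots. Its error cannot be certified efficiently, even crudely. Each exponent is matched by a lower bound that also covers the repeated applications used in benchmarking.

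## 2 Influence sampling under SPAM errors

### 2.1 Preliminary

The diagonal $\chi^\Phi_{\mathbf{xx}}$ of the process matrix of $\Phi$ is a probability distribution on Pauli strings. Let $A\subseteq[n]$ be the set of non-identity positions of a string drawn from it. The influence on a set $S$ is [3]
$$\mathrm{Inf}_S[\Phi]=\Pr[A\cap S\ne\varnothing],\qquad\text{so}\qquad \mathrm{Inf}_{T^c}[\Phi]=\Pr[A\not\subseteq T].$$
Theorem 1 of [1] states that
$$D(\Phi,\Phi_T\otimes\mathcal I_{T^c})\le\sqrt{\mathrm{Inf}_{T^c}[\Phi]}+\mathrm{Inf}_{T^c}[\Phi]/\sqrt2 .$$
Here $\Phi_T$ is the reduced process, and $D$ is the Frobenius distance between process matrices divided by $\sqrt2$.

We therefore judge a set $T$ by $\mathrm{Inf}_{T^c}$, and put $\mathrm{opt}_k=\min_{|T|\le k}\mathrm{Inf}_{T^c}$. We study two tasks, each to be solved for every $\Phi$ with probability at least $2/3$.

- **Locating.** Given $1\le k\le K$ and $\epsilon$, output $T$ with $|T|\le K$ and $\mathrm{Inf}_{T^c}\le\mathrm{opt}_k+\epsilon$.
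- **Certifying within a factor $R$.** Given $S$ and $\delta$, distinguish $\mathrm{Inf}_S\le\delta/R$ from $\mathrm{Inf}_S\ge\delta$.

### 2.2 Calibrated sampling protocol

The device prepares an unknown state in place of $|0^n\rangle$. It performs an unknown measurement, with outcomes in $\{0,1\}^n$, in place of the computational one. Both are the same in every shot. Single-qubit gates are ideal, although depolarizing errors on them can be absorbed into SPAM. One shot runs as follows.

1. Prepare the state and apply a uniformly random Pauli operator $X^uZ^{u'}$.
2. For each qubit independently, choose uniformly one of the three test gates of [1], which select the $Z$, $X$ or $Y$ basis. With $U$ their product, apply $U$, then $\Phi$, then $U^\dagger$.
3. Apply a uniformly random $X^vZ^{v'}$ and measure, obtaining $y$. Record the flip set $F=\mathrm{supp}(y\oplus u\oplus v)$.

A *calibration shot* omits $\Phi$. The independent choice of bases is from [8], and the randomization of SPAM is standard [7, 13].

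Let $E$ be the flip set of a calibration shot, and let $\mu(Q)=\mathbb E(-1)^{|E\cap Q|}$. For $0<\eta\le1/4$ we consider two noise classes.

- **Local SPAM.** $E$ is a sum modulo 2 of independent events. Each event has probability below $1/2$ and flips a fixed set of at most $\Delta$ qubits. Every qubit satisfies $\Pr[i\in E]\le\eta$. The sets and probabilities are unknown, and no geometry is assumed. We treat $\Delta$ as a constant and call the case $\Delta=1$ *independent*.
- **Correlated SPAM.** We assume only that $\mu(Q)\ge(1-2\eta)^{|Q|}$ for all $Q$. This includes local SPAM. It also includes independent flips whose rates are redrawn in each shot from any joint distribution on $[0,\eta]^n$.

To treat both classes together, set $a=2$ for local SPAM and $a=1$ for correlated SPAM, and define
$$\Lambda(N,W)=\left(\eta N/W^a\right)^{1/(a+1)}.$$

### 2.3 Identifying high-influence qubits

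The rule in [1] selects the qubits whose individual influence exceeds a threshold. This can fail for approximate juntas. Suppose $\Phi$ puts one random error in a set $T^*$ of $k\ge100$ qubits with probability $0.99$, and otherwise flips every qubit outside $T^*$. Then $\mathrm{opt}_k\le0.01$, yet the qubits of $T^*$ have the smallest influences. With ideal SPAM one can discard shots with more than $k$ flips [4]. With noisy SPAM and large $n$, this discards nearly every shot.

We use a *smoothed influence* instead:
$$\mathrm{SI}_W(S)=\mathbb E\,g_W(|A\cap S|).$$
The function $g_W$ rises monotonically from $0$ towards $1$ on the scale of $W$ errors. Appendix B constructs it so that $\mathrm{SI}_W$ can be estimated on $N$ qubits at cost $e^{O(\Lambda(N,W))}$, up to polynomial factors, for $W\ge1$.

Our algorithm examines a window of $K$ candidate qubits at a time, with $W$ of order $\epsilon K/k$. It spares the qubits whose removal noticeably lowers the smoothed influence and discards the others. Boundedness of $g_W$ forces at least half of each window to be discarded. Monotonicity ensures that each discarded qubit of an optimal set costs at most $\epsilon/k$, however many windows are processed. Appendix C gives the details.

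## 3 Setup for the lower bounds

A *general protocol* has the $n$ system qubits and an unlimited noiseless quantum memory. It takes finitely many steps, each chosen from its classical record so far. A step does one of the following:

- It applies $\Phi$ to the system.
- It applies an ideal single-qubit unitary to a system qubit.
- It *accesses* a set of system qubits. Noise acts on those qubits, and then an arbitrary instrument acts jointly on them and the memory.

For the local bounds, the noise is the same depolarizing channel on each accessed qubit, with flip probability at most $\eta$. For the correlated bounds, every access involves all $n$ qubits. The noise is then a fixed mixture of products of depolarizing channels that belongs to the correlated class. In both cases the protocol is told the noise.

This model contains the protocol of Section 2.2 and benchmarking sequences with interleaved single-qubit gates. In the local case it also contains noisy two-qubit gates and mid-circuit measurements. It resembles the noisy-coupling model of [14], but allows many uses of $\Phi$ with no noise between them.

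## 4 Results

We assume $n\ge2$. A lower bound $e^{\Omega(x)}$ is asserted once $x$ exceeds a constant. All upper bounds use the shots of Section 2.2, and all lower bounds hold for general protocols.

**Theorem 1 (locating).** *Let $0<\epsilon\le1/16$ and*
$$\Lambda^*=\Lambda(K,\epsilon K/k)=\begin{cases}\left(\dfrac{\eta k^2}{\epsilon^2K}\right)^{1/3}&\text{for local SPAM},\\[2mm] (\eta k/\epsilon)^{1/2}&\text{for correlated SPAM}.\end{cases}$$

*(a) If $K\ge320k/\epsilon$, then $\mathrm{poly}(k/\epsilon)\,e^{O(\Lambda^*)}\log n$ shots suffice. If $K\ge640(k/\epsilon)\log_2(2k)$, the algorithms for independent and for correlated SPAM also run in time polynomial in $n$ and the number of shots.*

*(b) If $K\ge k/(16\epsilon)$ and $n\ge2K/\epsilon$, then $e^{\Omega(\Lambda^*)}$ uses of $\Phi$ are necessary.*

*(c) If $K\le k/(16\epsilon)$ and $n\ge2K/\epsilon$, then $e^{\Omega(\Lambda(n,1))}$ uses are necessary. For fixed $\epsilon$, $\mathrm{poly}(n)\,e^{O(\Lambda(n,1))}$ shots suffice.*

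The cost thus has two transitions. Near $K=k/\epsilon$, its dependence on $n$ drops from stretched exponential to logarithmic. For local SPAM it then becomes polynomial near $K=\eta k^2/\epsilon^2$. For example, with $\eta$ and $\epsilon$ fixed, output size $k^{2-\gamma}$ costs $\exp\Theta(k^{\gamma/3})$ for $0<\gamma<1$, apart from the factor $\log n$. Appendix E shows that logarithmic growth in $n$ is unavoidable.

The quadratic threshold persists under a much weaker requirement on the output.

**Theorem 2 (weak locating).** *Fix $0<\gamma<1/2$, and let $K\ge k$ and $n\ge7K/\gamma$. Under the promise $\mathrm{opt}_k\le\gamma$, finding $T$ with $|T|\le K$ and $\mathrm{Inf}_{T^c}\le1-\gamma$ requires $e^{\Omega(\Lambda(K,W))}$ uses, where $W=(K/k)\log(2K/k)$.*

If the output may contain only $k$ qubits, the scalable guarantee loses exactly a factor of two.

**Theorem 3 (output size $k$).** *For fixed $\epsilon>0$, $\mathrm{poly}(k)\,e^{O(\Lambda(k,1))}\log n$ shots suffice to find $T$ with $|T|\le k$ and $\mathrm{Inf}_{T^c}\le2\,\mathrm{opt}_k+\epsilon$. For fixed $c<2$ and $\epsilon<1-c/2$, and $n\ge4k$, the guarantee $c\,\mathrm{opt}_k+\epsilon$ requires $e^{\Omega(\Lambda(n,1))}$ uses.*

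Theorem 2 with $K=k$ shows that the exponent $\Lambda(k,1)$ is optimal, even if 2 is replaced by a larger constant.

**Theorem 4 (certifying).** *Let $|S|=N$, $R\ge2$ and $0<\delta\le R/(R+1)$. Certifying within a factor $R$ is possible with $\mathrm{poly}(NR/\delta)\,e^{O(\Lambda(N,R))}$ shots, and it requires $e^{\Omega(\Lambda(N,R))}/\delta$ uses.*

For constant $R$ and known depolarizing noise, the exponent $1/3$ is that of [9–11]. Theorem 4 adds the dependence on $R$, unknown and correlated noise, and a lower bound against general protocols.

Taking $S=[n]$, $R=99$ and $\delta=0.99$, the proof gives two processes that are hard to distinguish. One has $\mathrm{Inf}_{[n]}\le0.01$, and the other has $\mathrm{opt}_K\ge0.99(1-K/n)$ for every $K$. So for fixed $k$, $\epsilon$ and $\eta$, a near-optimal set of constant size can be found in $O(\log n)$ shots, while deciding whether its error is near $0$ or near $1$ takes $\exp\Omega(n^{1/3})$.

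The table lists the tight exponents. In the first and third rows, $\epsilon$ is fixed.

| Task | Local SPAM | Correlated SPAM |
|---|---|---|
| Locate, $K\le k/(16\epsilon)$ | $(\eta n)^{1/3}$ | $(\eta n)^{1/2}$ |
| Locate, $K\ge320k/\epsilon$ | $(\eta k^2/\epsilon^2K)^{1/3}$ | $(\eta k/\epsilon)^{1/2}$ |
| Find $k$ qubits with error $2\,\mathrm{opt}_k+\epsilon$ | $(\eta k)^{1/3}$ | $(\eta k)^{1/2}$ |
| Certify $N$ qubits within a factor $R$ | $(\eta N/R^2)^{1/3}$ | $(\eta N/R)^{1/2}$ |

## 5 Conclusions

Under SPAM errors, influence sampling remains a scalable way to find where a process acts, provided thresholds are replaced by smoothed influences and the output may be larger than the junta. It does not remain a scalable certificate. With polynomially many shots, the best certification factor on $N$ qubits is $\sqrt{\eta N}$ for local SPAM and $\eta N$ for correlated SPAM, up to logarithmic factors.

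These are asymptotic, worst-case results, and we have not optimized the constants. For local SPAM with $\Delta>1$, we prove the sample bound but not efficient post-processing. The lower bounds also require entangling operations to be noisy, since randomized benchmarking with ideal multi-qubit Clifford gates evades them. Our hard processes produce bursts of many simultaneous errors, and it would be useful to know which physical restrictions on such bursts restore efficient certification.

## A Theoretical preliminaries

We identify sets with their indicator strings.

**Lemma 5.** *The flip set is distributed as $B\oplus E$. Here $B$ keeps each element of $A$ independently with probability $2/3$, and $E$ is an independent calibration flip set.*

*Proof.* The random $Z$ operators dephase the state. After step 1 it is therefore $|z\rangle$ with $z=u\oplus e$, where $e$ is drawn from the diagonal of the prepared state. The string $z$ is uniform and independent of $e$. Step 2, followed by dephasing, turns $z$ into some string $z\oplus B$.

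The string $z\oplus B\oplus v$ entering the detector is uniform and independent of $(e,z,U,B)$. Its difference $e'$ from the outcome is thus also independent of these variables, and the law of $e'$ does not depend on $\Phi$. Hence $F=B\oplus E$ with $E=e\oplus e'$.

Now fix $U$ and put $\tilde\sigma_{\mathbf x}=U^\dagger\sigma_{\mathbf x}U$. Then
$$\Pr[B=\beta]=\sum_{\mathbf x,\mathbf y}\chi^\Phi_{\mathbf{xy}}\,\mathbb E_z\langle z\oplus\beta|\tilde\sigma_{\mathbf x}|z\rangle\langle z|\tilde\sigma_{\mathbf y}|z\oplus\beta\rangle .$$
A term vanishes unless both operators flip exactly the bits in $\beta$. In that case its average over $z$ vanishes unless $\mathbf x=\mathbf y$. So $B$ is the flip pattern of a Pauli string drawn from $\chi^\Phi_{\mathbf{xx}}$. Each non-identity Pauli operator causes a flip in two of the three bases. ∎

**Finner's inequality [15].** Let $f_e\ge0$ be functions of independent random variables, with $f_e$ depending only on the variables indexed by the set $e$. If $w_e\ge0$ and $\sum_{e\ni i}w_e\le1$ for every $i$, then $\mathbb E\prod_ef_e^{w_e}\le\prod_e(\mathbb Ef_e)^{w_e}$.

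**Lemma 6.** *Let $|S|\le N$, $s\in[0,1]$ and $\xi,\beta\in(0,1/2)$. The quantity $\varphi_S(s)=\mathbb E(1-s)^{|A\cap S|}$ can be estimated within $\xi$, with failure probability $\beta$, from*
$$\mathrm{poly}(N/\xi)\,e^{O(\eta Ns^a)}\log(1/\beta)$$
*shots. For independent and for correlated SPAM, the running time is polynomial in this number.*

*Proof.* By taking medians, it suffices to succeed with probability $2/3$. Lemma 5 gives
$$\mathbb E(-1)^{|F\cap Q|}=\lambda(Q)\mu(Q),\qquad\lambda(Q)=\mathbb E(-1/3)^{|A\cap Q|}\in[-1,1].$$
Let $Q$ contain each qubit of $S$ independently with probability $r=3s/4$. Since $1-r-r/3=1-s$, we have $\mathbb E_Q\lambda(Q)=\varphi_S(s)$.

**Correlated SPAM.** We have $\mathbb Ee^{|Q|}\le e^{2Ns}$. Hence $|Q|$ exceeds $q=2Ns+\ln(4/\xi)$ with probability at most $\xi/4$. If $|Q|\le q$, then
$$\mu(Q)\ge e^{-4\eta q}\ge(\xi/4)e^{-8\eta Ns}.$$
Draw $O(\xi^{-2})$ sets $Q$, and assign the value $0$ to those larger than $q$. For each remaining set, estimate $\lambda(Q)$ within $\xi/4$ as the ratio of the empirical parities with and without $\Phi$. By Hoeffding's inequality, $\mathrm{poly}(1/\xi)e^{16\eta Ns}$ shots suffice for all of these estimates. Output the average.

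**Local SPAM.** Write the probability of the event that flips the set $e$ as $(1-\exp(-\theta_e))/2$. Then
$$\ln\mu(Q)=-\sum_e\theta_e\,\mathbf 1[\,|e\cap Q|\text{ odd}\,],\qquad\sum_{e\ni i}\theta_e\le\theta:=-\ln(1-2\eta).$$
Thus $\ln\mu(Q)$ is a multilinear polynomial of degree at most $\Delta$ in the indicator of $Q$. On subsets of $S$ it has at most $(N+1)^\Delta$ coefficients. Each is an alternating sum of at most $2^\Delta$ values at sets of size at most $\Delta$, and on those sets $\mu\ge2^{-\Delta}$. Therefore $\mathrm{poly}(N/\xi)$ calibration shots give a function $\tilde\mu$ with $|\mu(Q)/\tilde\mu(Q)-1|\le\xi/4$ for all $Q\subseteq S$.

From each shot with $\Phi$, compute
$$\hat\varphi=\mathbb E_Q\big[(-1)^{|F\cap Q|}/\tilde\mu(Q)\big].$$
Its bias is at most $\xi/4$. Let $Q'$ be an independent copy of $Q$, and let $I_e$ indicate that $e$ meets both $Q$ and $Q'$. Then
$$\mathbb E\hat\varphi^2\le2\,\mathbb E_{Q,Q'}\frac{\mu(Q\oplus Q')}{\mu(Q)\mu(Q')}\le2\,\mathbb E_{Q,Q'}\exp\Big(2\sum_e\theta_eI_e\Big).$$
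Apply Finner's inequality with $f_e=\exp(2\theta I_e)$ and $w_e=\theta_e/\theta$. Since $\exp(2\theta)-1\le16\eta$, we have $\mathbb Ef_e\le1+16\eta r^2|e\cap S|^2$. Also $\sum_ew_e|e\cap S|^2\le\Delta N$. Hence
$$\mathbb E\hat\varphi^2\le2\exp(9\Delta\eta Ns^2),$$
and Chebyshev's inequality gives the sample bound. When $\Delta=1$, $\hat\varphi$ is a product over the qubits of $S$ and can be computed in linear time. ∎

## B Smoothed influence

**Lemma 7.** *For every $N$ and $W>0$ there is a nondecreasing $g_W:\mathbb N\to[0,1]$ with $g_W(0)=0$ and the following properties.*

1. *$g_W(w)-g_W(w-1)\ge1/(40W)$ for $1\le w\le W$.*
2. *$g_W(1)\ge1-7W$.*
3. *With probability $1-\beta$, one dataset of $\mathrm{poly}(N/\xi)\,e^{O(\Lambda(N,W)+W^{-1/2})}\log(n/\beta)$ shots gives $\mathrm{SI}_W(S)$ within $\xi$ for all $|S|\le N$.*

*For independent and for correlated SPAM, each estimate is computed in time polynomial in the number of shots.*

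*Proof.* Put $d=\lceil\Lambda(N,W)+W^{-1/2}\rceil$ and $s=1/(d^2W)\le1$. Consider the Jackson kernel
$$h(x)=\left(\frac{\sin d\vartheta}{d\sin\vartheta}\right)^4,\qquad x=\sin^2\vartheta,\quad 0\le\vartheta\le\pi/2 .$$
It is a polynomial of degree $2d-2$ in $x$, and $0\le h(x)\le\min\{1,(d^2x)^{-2}\}$. If $x\le d^{-2}$, then $d\vartheta\le\pi/2$, so $h(x)\ge(2/\pi)^4\ge1/7$. Consequently $1/(7d^2)\le\int_0^1h\le2/d^2$. Define
$$p(x)=\frac{\int_0^xh}{\int_0^1h},\qquad g_W(w)=p\big(1-(1-s)^w\big).$$
The polynomial $p$ increases from $0$ to $1$ on $[0,1]$. It satisfies $p'\ge d^2/14$ on $[0,d^{-2}]$, and $1-p(x)\le7/(d^2x)$. Taking $x=s$ proves property 2.

For $1\le w\le W$, the argument of $p$ is at most $sw\le d^{-2}$. From $w-1$ to $w$ it grows by
$$s(1-s)^{w-1}\ge s(1-1/W)^{W-1}\ge s/e .$$
The increment of $g_W$ is thus at least $1/(14eW)\ge1/(40W)$, which proves property 1.

For property 3, write $h(1-t)=d^{-4}U_{d-1}(\sqrt t)^4$, where $U_{d-1}$ is the Chebyshev polynomial of the second kind. Its recurrence shows that the absolute values of its coefficients sum to at most $3^{d-1}$. Integrating gives $p(1-t)=\sum_{j<2d}\alpha_jt^j$ with $\sum_j|\alpha_j|\le81^d$. Therefore
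$$\mathrm{SI}_W(S)=\sum_{j<2d}\alpha_j\varphi_S(s_j),\qquad s_j=1-(1-s)^j\le\frac2{dW}.$$
The choice of $d$ gives $\eta Ns_j^a\le4\Lambda(N,W)$. Apply Lemma 6 with accuracy $81^{-d}\xi$. Reuse the same shots for every $j$ and for each of the at most $(n+1)^N$ sets $S$, and take a union bound. ∎

## C Algorithms and upper bounds

The algorithm uses a potential $J(S)=\mathbb E\,\psi(|A\cap S|)$, where $\psi:\mathbb N\to[0,2]$ is nondecreasing and $\psi(0)=0$. It is given fixed estimates $\hat J(S)\in[0,2]$, accurate to $2/K$ for all $|S|\le K$, and a block size $\ell$.

> **Algorithm 1: Junta-Locate**
>
> 1. Set $T\leftarrow[n]$.
> 2. If $|T|\le K$, return $T$. Otherwise let $S$ be any $K$ qubits of $T$.
> 3. While some $V\subseteq S$ with $1\le|V|\le\ell$ satisfies $\hat J(S)-\hat J(S\setminus V)\ge4|V|/K$, set $S\leftarrow S\setminus V$.
> 4. Set $T\leftarrow T\setminus S$ and go to step 2.

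**Proof of Theorem 1(a).** We may lower $K$ to at most $\lceil640k^2/\epsilon^2\rceil$. This preserves the hypotheses and increases $\Lambda^*$ by at most 1. So we may assume $K=\mathrm{poly}(k/\epsilon)$.

During step 3, $\hat J$ falls by at most 2 in total, so at most $K/2$ qubits leave $S$. Each round therefore discards at least $K/2$ qubits, and the algorithm terminates.

Let $T^*$ attain $\mathrm{opt}_k$. For a set $S$ discarded in step 4, define
$$\mathrm{loss}(S)=\Pr[A\subseteq T^*,\ A\cap S\ne\varnothing].$$
We will choose $\psi$ and $\ell$ so that
$$\mathrm{loss}(S)\le\epsilon\,|S\cap T^*|/k.\tag{1}$$
The discarded sets partition $T^c$, so (1) implies
$$\mathrm{Inf}_{T^c}\le\Pr[A\not\subseteq T^*]+\sum_S\mathrm{loss}(S)\le\mathrm{opt}_k+\epsilon .$$
To prove (1), note that the stopping rule and the accuracy of $\hat J$ give
$$J(S)-J(S\setminus V)\le8|V|/K\qquad(V\subseteq S,\ |V|\le\ell).\tag{2}$$

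**Sample bound.** Take $\ell=k$, $W=\epsilon K/(320k)\ge1$ and $\psi=g_W$. Put $V=S\cap T^*$. The random variable $\psi(|A\cap S|)-\psi(|A\cap(S\setminus V)|)$ is nonnegative. On the event defining $\mathrm{loss}(S)$, it is at least $g_W(1)\ge1/(40W)$. By (2), $\mathrm{loss}(S)\le320W|V|/K$, which is (1).

**Time bound.** Take $\ell=1$, $W=\epsilon K/(640k)\ge\log_2(2k)$ and
$$\psi=g_W+\frac1W\sum_{j=1}^{\lceil\log_2k\rceil}g_{2^jW}\le2 .$$
We claim that
$$\psi(w)-\psi(w-1)\ge\frac1{80Ww}\qquad(1\le w\le k).$$
For $w\le W$, apply property 1 to $g_W$. Otherwise apply it to the term with $2^{j-1}W<w\le2^jW$. The weight $1/w$ plays the same role here as in the normalized influences of [16].

Write $w=|A\cap S|$. On the event defining $\mathrm{loss}(S)$, we have $1\le w\le k$, and all $w$ elements lie in $S\cap T^*$. Hence
$$\sum_{i\in S\cap T^*}\big(J(S)-J(S\setminus\{i\})\big)\ge\frac{\mathrm{loss}(S)}{80W}.$$
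Together with (2), this again gives (1).

In both cases Lemma 7 with $N=K$ supplies $\hat J$ from the stated number of shots, because $\Lambda(K,W')=O(\Lambda^*)$ for every $W'\ge W$. With $\ell=1$, the algorithm evaluates $\hat J$ only $O(nK)$ times. ∎

**Upper bound in Theorem 1(c).** By property 2, $|\mathrm{SI}_W(S)-\mathrm{Inf}_S|\le7W$. Apply Lemma 7 with $N=n$, $W=\epsilon/28$ and $\xi=\epsilon/4$. This estimates every influence within $\epsilon/2$. Output the set of size at most $k$ with the smallest estimated error. ∎

**Upper bound in Theorem 3.** Let $\epsilon'=\min\{\epsilon/3,1/16\}$ and $K=\lceil320k/\epsilon'\rceil$. Theorem 1(a) gives a set $V$ with $|V|\le K$ and $\mathrm{Inf}_{V^c}\le\mathrm{opt}_k+\epsilon'$. Lemma 7 with $N=K$, $W=\epsilon'/14$ and $\xi=\epsilon'/2$ estimates the influence on every subset of $V$ within $\epsilon'$. Run each stage with failure probability $1/6$.

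Choose $T\subseteq V$ with $|T|\le k$ that minimizes the estimate of $\mathrm{Inf}_{V\setminus T}$. Comparison with $T^*\cap V$ gives $\mathrm{Inf}_{V\setminus T}\le\mathrm{opt}_k+2\epsilon'$. Finally, $\mathrm{Inf}_{T^c}\le\mathrm{Inf}_{V^c}+\mathrm{Inf}_{V\setminus T}$. ∎

**Upper bound in Theorem 4.** Take $W=R/60$ if $R\ge60$, and $W=1/28$ otherwise. Property 1 in the first case, and property 2 in the second, gives
$$\tfrac3{2R}\,\mathrm{Inf}_S\le\mathrm{SI}_W(S)\le\mathrm{Inf}_S .$$
It suffices to estimate $\mathrm{SI}_W(S)$ within $\delta/(5R)$. Only one set is involved, so no factor $\log n$ arises. ∎

## D Processes hidden by SPAM errors

**Notation.** Let $\mathcal T_i$ apply a uniformly random non-identity Pauli operator to qubit $i$. The channel $\mathcal E_i^t=\exp(t(\mathcal T_i-\mathcal I))$ is depolarizing, and it shrinks the Bloch vector by $e^{-4t/3}$.

For $a=2$, the access noise on qubit $i$ is $\mathcal E_i^\eta$, and we put $\mathcal N=\prod_i\mathcal E_i^\eta$. For $a=1$, the access noise $\mathcal N$ will be a mixture of channels $\prod_i\mathcal E_i^{t_i}$ with $\mathbb Et_i\le\eta$. In both cases Jensen's inequality gives $\mu(Q)\ge e^{-4\eta|Q|/3}\ge(1-2\eta)^{|Q|}$, so the noise belongs to the required class.

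For disjoint registers $T_0,T_1,\dots$, let $\mathcal A_j=|T_j|^{-1}\sum_{i\in T_j}\mathcal T_i$. This channel puts one random error in $T_j$. All of these are Pauli channels, so they commute. For a power series $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Substituting commuting channels into $f$ gives a map of diamond norm at most $\|f\|_1$.

For any Pauli channel composed with $\mathcal A_0$, and any $T$ with $|T|\le K$,
$$\Pr[A\subseteq T]\le K/|T_0|.\tag{3}$$
To see this, condition on the error from the other channel. If its support lies in $T$, the error from $\mathcal A_0$ must also lie in $T$. Otherwise, at most one of the $3|T_0|$ possible errors brings the support into $T$.

**Lemma 8.** *Let $\Phi$ and $\Phi'$ be Pauli channels. For a general protocol with at most $M$ uses, the two output distributions have total variation distance at most $\frac M2\|\mathcal N(\Phi-\Phi')\|_\diamond$.*

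*Proof.* Replace the uses of $\Phi$ by $\Phi'$ one at a time. Consider one replaced use, and fix the full classical record of the later steps.

Let $a=2$. For each qubit, consider the depolarizing channel at its next access. It commutes with all steps between the replaced use and that access, since these are single-qubit unitaries, Pauli channels and accesses to other qubits. We can thus move it to just after the replaced use. A qubit that is never accessed again is traced out, so the same channel can be inserted for it at the end and then moved.

This holds for every record. The continuation therefore equals $\mathcal N$ followed by a valid measurement, namely the continuation with the noise omitted at each qubit's first access. For $a=1$, move $\mathcal N$ as a whole in the same way.

Each replacement changes the output distribution by at most $\frac12\|\mathcal N(\Phi-\Phi')\|_\diamond$. ∎

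As in [10], we need a polynomial with a high-order zero at 1. We take its coefficients from the dual polynomial for OR of Špalek [17], in the form given by Bun and Thaler [18].

**Lemma 9.** *For integers $L\ge4$ and $d\ge1$, there is a polynomial $P(z)=\sum_wc_wz^w$ with*
$$c_0=1,\qquad c_1\le-1,\qquad\sum_{w\ge2}|c_w|\le4/L,\qquad\|P\|_1\le4 .$$
*Moreover, $P=(z-1)^dP_1$ with $\|P_1\|_1\le4(eLd)^d$.*

*Proof.* Use the nodes $0,1,L,4L,\dots,d^2L$. For a node $w$, let $c_w$ be proportional to $1/\prod_{v\ne w}(w-v)$, with the product over the other nodes. Normalize so that $c_0=1$. These divided-difference weights annihilate all polynomials of degree at most $d$, so $(z-1)^d$ divides $P$. Direct calculation gives
$$c_1=-\prod_{j=1}^d\frac{Lj^2}{Lj^2-1},\qquad|c_{Lj^2}|=\frac2{Lj^2-1}\cdot\frac{(d!)^2}{(d+j)!\,(d-j)!}\le\frac4L\cdot\frac2{4j^2-1}.$$
The coefficient bounds follow from $\sum_{j\ge1}2/(4j^2-1)=1$ and $P(1)=0$.

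The quotient of $z^w$ by $(z-1)^d$ is $\sum_{i=0}^{w-d}\binom{w-1-i}{d-1}z^i$. Its norm is $\binom wd$, which is at most $(eLd)^d$ for $w\le Ld^2$. Summing with the weights $|c_w|$ bounds $\|P_1\|_1$. ∎

Write $P=P_+-P_-$, separating the positive and negative coefficients. Put $\zeta=P_+(1)=P_-(1)$, so that $1\le\zeta\le1+4/L$.

For blocks $T_1,\dots,T_m$ of $k$ qubits each, define the *burst channel*
$$\mathcal B=\prod_{j=1}^m\mathbb E\,\mathcal A_j^{Z_j}.$$
The counts $Z_j\in\{0,1,\dots\}$ are independent with mean $b$. They are either all geometric or all Poisson.

**Lemma 10.** *Let $\mathcal G$, $N$ and $W$ be as in one of these cases:*

- *(i) $\mathcal G=\mathcal A_0$, $N=|T_0|$ and $W=1$.*
- *(ii) $\mathcal G=\mathcal B$, $N=mk$ and $W=mb$.*
- *(iii) $\mathcal G=\mathcal A_0\mathcal B$, $N=mk\le|T_0|$ and $W=mb\ge1$.*

*If $d=\lfloor\Lambda(N,LW)/30\rfloor\ge1$, then $\|\mathcal NP(\mathcal G)\|_\diamond\le4e^{-d}$, with a suitable choice of $\mathcal N$ when $a=1$.*

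*Proof.* We construct a Pauli channel $\mathcal M$ such that $\mathcal N$ contains $\mathcal M^d$ as a factor and
$$\omega:=\|\mathcal M(\mathcal I-\mathcal G)\|_\diamond\le4W(d/\eta N)^{1/a}.\tag{4}$$
Lemma 9 then gives $\|\mathcal NP(\mathcal G)\|_\diamond\le4(eLd\omega)^d$. This suffices, because
$$eLd\omega\le4e\big(d/\Lambda(N,LW)\big)^{(a+1)/a}\le4e/30\le1/e .$$
We prove (4) in cases (i) and (ii) with 2 in place of 4. Case (iii) follows by multiplying the two channels $\mathcal M$ and using $\mathcal I-\mathcal A_0\mathcal B=(\mathcal I-\mathcal A_0)+\mathcal A_0(\mathcal I-\mathcal B)$.

**Local SPAM.** Let $\mathcal M=\prod_i\mathcal E_i^{\eta/d}$, with the product over the registers involved. It applies $\mathcal A_j$ a Poisson number of times, with mean $\lambda=\eta|T_j|/d$. Let $\pi$ be this Poisson law, identified with its generating function. The shifted law $z\pi$ has likelihood ratio $w/\lambda$ at the count $w$. Hence its chi-squared divergence is $\chi^2(z\pi\|\pi)=1/\lambda$. In case (i), this gives $\omega\le\|(1-z)\pi\|_1\le\lambda^{-1/2}$.

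In case (ii), let $\nu$ be the convolution of $\pi$ with the law of $Z_j$. For Poisson counts,
$$\mathrm{KL}(\pi\|\nu)=b-\lambda\ln(1+b/\lambda)\le b^2/\lambda .$$
For geometric counts, $\nu=\pi/(1-b(z-1))$, so $\nu-\pi=b(z-1)\nu$. By data processing,
$$\mathrm{KL}(\pi\|\nu)\le\chi^2(\pi\|\nu)=b^2\chi^2(z\nu\|\nu)\le b^2\chi^2(z\pi\|\pi)=b^2/\lambda .$$
Pinsker's inequality for the $m$ independent blocks gives $\omega\le\sqrt{2mb^2/\lambda}=W\sqrt{2d/\eta N}$.

**Correlated SPAM.** In case (i), put $\lambda=\eta N/d$ and
$$\mathcal M=\frac1\lambda\int_0^\lambda e^{t(\mathcal A_0-\mathcal I)}\,dt .$$
Then $\mathcal M(\mathcal I-\mathcal A_0)=(\mathcal I-e^{\lambda(\mathcal A_0-\mathcal I)})/\lambda$, so $\omega\le2/\lambda$.

In case (ii), put $q=\lceil\eta k/(bd)\rceil$ and $\mathcal M=q^{-1}\sum_{t=0}^{q-1}\mathcal B^t$. The sum telescopes, so $\omega\le2/q\le2Wd/(\eta N)$. A geometric law is a mixture of Poisson laws. Thus $\mathcal B$ is a mixture of channels $\prod_i\mathcal E_i^{t_i}$ with $\mathbb Et_i=b/k$.

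In both cases $\mathcal M$ is a mixture of this form with $\mathbb Et_i\le\eta/d$, and we take $\mathcal N=\mathcal M^d$. ∎

## E Lower bounds

Throughout, $d$ is the integer in the relevant case of Lemma 10. A protocol that makes an event occur with probability at least $2/3$ for one process and at most $1/3$ for another has total variation distance at least $1/3$. Lemma 8 then bounds its number of uses $M$.

**Lower bound in Theorem 4.** Take $T_0=S$ and $L=\lceil4R\rceil$. Since $\delta\zeta\le1$, both maps
$$\Phi_\pm=(1-\delta\zeta)\mathcal I+\delta P_\pm(\mathcal A_0)\tag{5}$$
are Pauli channels. The non-constant terms of $\Phi_+$ have total weight at most $4\delta/L$, so $\mathrm{Inf}_S[\Phi_+]\le\delta/R$. The channel $\Phi_-$ contains $\mathcal A_0$ with weight at least $\delta$, so $\mathrm{Inf}_S[\Phi_-]\ge\delta$. Their difference is $\delta P(\mathcal A_0)$. Lemmas 8 and 10(i) give $M\ge e^d/(6\delta)$. ∎

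**Planting a junta.** For locating, we need a single reference process in which errors can be planted invisibly in any one of many blocks. Take $L=4$. Let $G(z_0,\dots,z_m)$ be the generating function of the error counts of $\mathcal G$, so that substituting $z_j=\mathcal A_j$ gives $\mathcal G$. Inequalities and absolute values of series are taken coefficientwise.

Suppose a series $H$ satisfies $|(z_j-1)G|\le H$ for all $1\le j\le m$. Put
$$\kappa=\|H\|_1,\qquad\Gamma=\sum_{w\ge1}|c_w|HG^{w-1},\qquad\Gamma_j=\Gamma+(z_j-1)\big(P(G)-1\big).$$
Then $0\le\Gamma_j\le2\Gamma$. Evaluating at $z=\mathbf 1$ gives $\|\Gamma_j\|_1=\|\Gamma\|_1\le3\kappa$. For $\alpha(1+3\kappa)\le1$, define
$$f_0=1-\alpha\|\Gamma\|_1+\alpha\Gamma,$$
$$f_j=f_0+\alpha(z_j-1)P(G)=\big(1-\alpha-\alpha\|\Gamma\|_1\big)+\alpha z_j+\alpha\Gamma_j.\tag{6}$$
These are probability generating functions, so they define Pauli channels $\Phi_0,\Phi_1,\dots,\Phi_m$. By Lemma 10,
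$$\|\mathcal N(\Phi_j-\Phi_0)\|_\diamond\le8e^{-d}.\tag{7}$$

**Proof of Theorem 1(b).** Take $m=\lceil6K/k\rceil$ blocks and a register $T_0$ of $\lceil K/\epsilon\rceil$ qubits. Together they use at most $2K/\epsilon$ qubits. Let $\mathcal G=\mathcal A_0\mathcal B$, with geometric counts of mean $b=16\epsilon\le1$. Lemma 10(iii) applies, since $mk\le7K\le|T_0|$ and $mb\ge6$. Also $\Lambda(mk,4mb)=\Theta(\Lambda^*)$.

Each coefficient of $(z_j-1)G$ is the corresponding coefficient of $G$ multiplied by either $-1$ or $1/b$. We can therefore take $H=G/b$, whose norm does not grow with the number of blocks. Take $\alpha=4\epsilon$. Then $3\alpha\kappa=3/4$ and $\alpha\le1/4$, so (6) is valid.

Every monomial of $\Gamma_j$ contains $z_0$. Suppose $|T|\le K$ and $|T\cap T_j|\le k/2$. Under $\Phi_j$, equations (3) and (6) give
$$\Pr[A\subseteq T_j]-\Pr[A\subseteq T]\ge\frac\alpha2-\frac34\cdot\frac K{|T_0|}>\epsilon .$$
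A correct output for $\Phi_j$ must therefore contain more than half of $T_j$.

A set of size at most $K$ has this property for at most $2K/k\le m/3$ blocks. So for some $j$, the output under $\Phi_0$ has it with probability at most $1/3$. Under $\Phi_j$ the probability is at least $2/3$. Lemma 8 and (7) give $M\ge e^d/12$. ∎

**Proof of Theorem 2.** Take $m=\lceil6K/(\gamma k)\rceil$ and $\mathcal G=\mathcal B$, with Poisson counts of mean $b=144\gamma^{-2}\ln(2m)$. At the count vector $(w_1,\dots,w_m)$, the coefficient of $(z_j-1)G$ is that of $G$ multiplied by $w_j/b-1$. We can thus choose $H$ with $\kappa=\mathbb E\max_j|Z_j-b|/b$.

For $0\le t\le1$ we have $\mathbb Ee^{\pm t(Z_j-b)}\le e^{bt^2}$. Taking $t=\sqrt{\ln(2m)/b}$ gives
$$\kappa\le\frac{\ln(2m)}{bt}+t=\frac\gamma6 .$$
So (6) is valid with $\alpha=1-\gamma/2$.

Under $\Phi_j$ we have $\mathrm{opt}_k\le\gamma/2$ and $\mathrm{Inf}_{T^c}\ge\alpha(1-|T\cap T_j|/k)$. A correct output must therefore satisfy $|T\cap T_j|>\gamma k/2$. Any output does so for at most $m/3$ blocks. As before, $M\ge e^d/12$, where $d$ now comes from Lemma 10(ii). For fixed $\gamma$, we have $mk=\Theta(K)$ and $mb=\Theta((K/k)\log(2K/k))$. ∎

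**Lower bound in Theorem 1(c).** Take $m=\lceil3K/k\rceil\le1/(4\epsilon)$ blocks. Let $T_0$ contain the remaining qubits, so that $|T_0|\ge n/2\ge K/\epsilon$. Let $\mathcal X_j$ apply $X$ to every qubit of $T_j$. With $L=4$ and $\Psi_\pm=P_\pm(\mathcal A_0)/\zeta$, define the channels
$$\Phi_0=\frac1m\sum_{i=1}^m\mathcal X_i\Psi_-,\qquad\Phi_j=\Phi_0+\frac1m\mathcal X_j(\Psi_+-\Psi_-).$$
Under $\Phi_j$, $\Pr[A\subseteq T_j]\ge1/(m\zeta)\ge2\epsilon$. The polynomial $P_-$ has no constant term. Hence (3) gives $\Pr[A\subseteq T]<\epsilon$ whenever $|T|\le K$ and $T\not\supseteq T_j$.

A correct output must therefore contain $T_j$, and any output contains at most $m/3$ blocks. The same averaging argument, with Lemmas 8 and 10(i), gives $M=e^{\Omega(\Lambda(n,1))}$. ∎

**Lower bound in Theorem 3.** Choose $0<\gamma\le1/3$ with $c(1+\gamma)/2+\epsilon<1-\gamma/2$. Take two blocks of $k$ qubits. On the other qubits, take $\Phi_\pm$ from (5) with $\delta=1-\gamma$ and $R=(1-\gamma)/\gamma$. Their influences are at most $\gamma$ and at least $1-\gamma$, respectively.

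The process $\frac12(\mathcal X_1\Phi_++\mathcal X_2\Phi_-)$ has $\mathrm{opt}_k\le(1+\gamma)/2$. Every $T\ne T_1$ with $|T|\le k$ has $\mathrm{Inf}_{T^c}\ge1-\gamma/2$. So the only correct output is $T_1$. If $\Phi_+$ and $\Phi_-$ are exchanged, the only correct output is $T_2$. The two processes differ by $\frac12(\mathcal X_1-\mathcal X_2)\,\delta P(\mathcal A_0)$. Since $|T_0|\ge n/2$, Lemmas 8 and 10(i) give the claim. ∎

**The dependence on $n$.** Compare the identity process with the process that applies $X$ to qubit $i$, under the independent access noise. Fix a classical record. Between accesses, qubit $i$ undergoes a unitary, and this unitary differs between the two processes in at most $M$ intervals.

Let $\mathcal D$ be the completely depolarizing qubit channel. In the completely positive order, every qubit channel is at most $4\mathcal D$. Any unitary followed by $\mathcal E_i^\eta$ is at least $\eta\mathcal D$. The probability of each record therefore exceeds its probability under the identity by a factor of at most $(4/\eta)^M$.

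A correct output must contain $i$. Summing over $i$ gives $2n/3\le(4/\eta)^MK$. Hence every locating protocol needs
$$M\ge\frac{\ln\big(2n/(3K)\big)}{\ln(4/\eta)}$$
uses, even for exact 1-juntas.
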